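\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\Nb}{\overline{N}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Causal Inference with Noisy and Missing Covariates\\ at the Matrix Completion Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confounders in observational studies are often seen only through noisy and incomplete covariates. Kallus, Mao and Udell proposed to recover them by exponential family matrix completion. For $N$ subjects, $p$ covariates and $r$ confounders, their bound gives a consistent treatment effect estimator when the number of observed entries is much larger than $r^5(r\vee\log\Nb)\Nb\log\Nb$, where $\Nb=N\vee p$. We show that, for bounded natural parameters, a constant multiple of $r\Nb\log\Nb$ entries suffices to attain the minimax rate. Under bounded confounding our estimator is then asymptotically equivalent to least squares on the true confounders. The rank may grow and $p$ may exceed $N$. The threshold is sharp for $p\le N$: with binary covariates and $o(rN\log N)$ observed entries, no estimator converges at any polynomial rate.
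\end{abstract}

\section{Introduction}

An observational study reveals a causal effect only after adjustment for confounders, and the important confounders are seldom recorded directly. A patient's frailty, for example, influences both the choice of therapy and the recovery. A health record contains only traces of it, such as diagnoses, visit counts and laboratory results, and most of these are missing for any one patient. How many such traces are needed before the confounders can be treated as known?

Kallus, Mao and Udell \cite{kmu} model the covariates as exponential family observations of a matrix of rank $r$. They complete this matrix and regress the outcome on the treatment and the estimated factors. Their main theorem assumes Gaussian confounders and $p$ polynomially smaller than $N$. It bounds the error in the average treatment effect (ATE) by a quantity of order
\begin{equation}\label{eq:old}
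\frac{\sigma}{N^{1/4}}+\sqrt{\frac{r^5(r\vee\log\Nb)\,\Nb\log\Nb}{|\Omega|}},
\end{equation}
where $|\Omega|$ counts the observed entries and $\sigma^2$ is the variance of the outcome errors. They point out the gap between this bound and the roughly $r\Nb\log\Nb$ entries needed to reconstruct the matrix.

We close this gap and determine the optimal rate. We give an estimator whose error, once $|\Omega|\gtrsim r\Nb\log\Nb$, is of order
\begin{equation}\label{eq:new}
\frac{\sigma}{\sqrt N}+\rho\sqrt{\frac{r}{|\Omega|}}.
\end{equation}
Here $\rho$ is the root mean square effect of the confounders on the outcome, which is $O(r)$ in \cite{kmu}. The constants depend polynomially on the range and curvature of the measurement model. The factor $\Nb\log\Nb$ in \eqref{eq:old} has disappeared, and we need neither a distribution for the confounders nor $p<N$. We also prove that the rate cannot be improved, and that the sample size cannot be improved when $p\le N$.

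The estimator keeps the two steps of \cite{kmu}, but it multiplies each term of the factorization loss by a random complex weight. The weights cancel the bias of every order. When $|\Omega|\gtrsim r^4\Nb\log\Nb$, which the bound in \cite{kmu} already requires in order to be meaningful, the estimator can be computed by convex programs and a contraction. For smaller samples we use an exhaustive search.

{\bf Related work.}
For complete data and fixed $r$, Bai and Ng \cite{baing} show that estimated factors can be treated as observed when $p\gg\sqrt N$. Wang \cite{wang} extends this to nonlinear factor models under slightly stronger conditions. Agarwal and Singh \cite{as} and Feng \cite{feng} obtain root-$N$ inference on treatment effects through doubly robust scores, for more general outcome models than ours. These results need the number of observed covariates per subject to grow polynomially in $N$, whereas we need order $r\log N$ when $p\le N$. Fewer proxies can suffice under linear measurement \cite{bbw} or completeness conditions \cite{miao}, but finitely many binary proxies of a continuous confounder satisfy neither.

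For generalized factor models with missing entries, Chen and Li \cite{chenli} prove entrywise consistency, and Huang and Gu \cite{huanggu} obtain rowwise inference at polylogarithmic sampling levels. The ATE needs finer control of bias, because it averages the noise over all rows. Higher-order bias corrections are available for panels with fixed effects of bounded dimension \cite{bjw,aoi} and for smooth functionals of a mean \cite{chang}. In our problem both the rows and the columns carry unknown parameters of growing dimension.

We do not claim complex randomization as a new principle. It goes back to Stefanski's correction for Gaussian measurement error \cite{stefanski} and is closely related to simulation extrapolation \cite{simex}. Our contribution is to make it work for a nonconvex, nonlinear factorization with a sample size linear in the rank. We also borrow the inverse probability weighted loss from \cite{klt,lafond}, rowwise refitting from \cite{chenli}, Lindeberg's replacement method, and moment matching for lower bounds \cite{cailow}.

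{\bf Notation.}
We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\star$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius, nuclear and max norms, and $\sigma_k(\cdot)$ for the $k$th largest singular value. The entrywise product is $\circ$, and $A_S$ consists of the rows of $A$ indexed by $S$. For complex matrices, $A^\top$ is the plain transpose and $A^*$ the conjugate transpose. We put $P_A=A(A^\top A)^{-1}A^\top$, also for complex $A$. Throughout, $N,p\ge2$, $\Nb=N\vee p$ and $s=\sqrt{Np/r}$.

\section{Causal inference with weighted matrix factorization}

This section states the model, explains how complex weights remove bias, and defines the estimator.

\subsection{Problem formulation}

We condition on the confounders $U\in\mathbb R^{N\times r}$, the loadings $V\in\mathbb R^{p\times r}$ and the treatments $T\in\{0,1\}^N$. We observe $T$, the outcomes $Y$, and the entries of a covariate matrix $X$ on a set $\Omega$. One parameter $K\ge2$ collects the constants in the assumptions. It may grow with $N$.

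\begin{assumption}[Outcome and Overlap]\label{a:out}
$Y=U\alpha+\tau T+\epsilon$, where the $\epsilon_i$ are independent with mean zero and variance at most $\sigma^2$, and $\epsilon$ is independent of $(X,\Omega)$. Moreover, $T^\top(I-P_U)T\ge N/K$.
\end{assumption}

Under unconfoundedness given $U$, the coefficient $\tau$ is the ATE. We write $\rho=\|U\alpha\|/\sqrt N$.

\begin{assumption}[Low Rank Matrix]\label{a:rank}
The matrix $\Phi=UV^\top$ satisfies $\|\Phi\|_{\max}\le b\le K$ and $\sigma_r(\Phi)\ge s/K$.
\end{assumption}

A well-conditioned matrix of rank $r$ with entries of order one has singular values of order $s$.

\begin{assumption}[MCAR]\label{a:mcar}
Each cell belongs to $\Omega$ with probability $q$, independently of the other cells and of $X$. We write $n_\Omega=qNp$.
\end{assumption}

Sampling $|\Omega|\le Np$ cells with replacement, as in \cite{kmu}, reduces to this model with $n_\Omega\asymp|\Omega|$. One keeps a Poisson number of the draws with mean $|\Omega|/2$, which is possible except with probability exponentially small in $|\Omega|$.

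\begin{assumption}[Analytic Measurement]\label{a:link}
The $X_{ij}$ are independent, $|X_{ij}|\le K$, and $\expect X_{ij}=g_j(\Phi_{ij})$. Each $g_j$ is holomorphic and bounded by $K$ within complex distance $1/K$ of $[-b,b]$, is real for real arguments, and satisfies $g_j'\ge1/K$ on $[-b,b]$.
\end{assumption}

We treat $r,q,b,K$ and the $g_j$ as known, and write $g(\Theta)$ for the matrix with entries $g_j(\Theta_{ij})$. Different columns may have different data types. The exponential families of \cite{kmu} are covered after clipping.

\begin{proposition}\label{p:family}
Let $X$ follow a natural exponential family with log-partition function $G$. Suppose that $\expect_u\exp(|X-G'(u)|/\sigma')\le2$ and $G''(u)\ge\kappa$ for $|u|\le b$, where $0<\kappa\le1$. After $X$ is clipped at a suitable level, Assumption~\ref{a:link} holds with $K=c(1+b)/\kappa$, where $c$ depends only on $\sigma'$ and $G'(0)$.
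\end{proposition}

\subsection{Measurement noise and bias}

Regression on estimated confounders is biased because the squares of the estimation errors do not average out. Even with additive noise, complete data and known loadings, the bias is in general of order $1/p$ \cite[Propositions 1 and 2]{kmu}. We therefore use weights whose powers average to zero. Let
\begin{equation}\label{eq:weight}
w=\zeta e^{\mathrm i\vartheta},\qquad \zeta\sim\operatorname{uniform}[0,4],\qquad \vartheta\text{ with density }\frac{1+\cos\vartheta}{2\pi}\text{ on }[-\pi,\pi],
\end{equation}
where $\zeta$ and $\vartheta$ are independent.

\begin{proposition}\label{p:weight}
Let $\xi$ be independent of $w$, with $\expect\xi=0$ and $|\xi|\le a$. If $\varphi$ is holomorphic near $\{(z,u):|z|\le4,\ |u|\le4a\}$, then $\expect\varphi(w,w\xi)=\expect\varphi(w,0)$.
\end{proposition}

A weighted estimating equation depends on a noise variable $\xi$ only through $w\xi$. As long as its solution is holomorphic, the noise can thus be deleted, one cell at a time, without changing the mean of the solution. Without noise the solution is the truth. The main work is to show that a holomorphic solution exists with high probability and can be identified from the data.

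\subsection{Weighted matrix factorization preprocessing}

Let $Z_{ij}=X_{ij}/q$ on $\Omega$ and $Z_{ij}=0$ elsewhere. From now on $w$ is an $N\times p$ matrix of independent copies of \eqref{eq:weight}, independent of the data. For a complex matrix $\Theta$ of rank $r$, consider the equations
\begin{equation}\label{eq:root}
\Theta^\top R(\Theta)=0,\qquad R(\Theta)\Theta^\top=0,\qquad\text{where } R(\Theta)=w\circ(g(\Theta)-Z).
\end{equation}
They are the stationarity conditions for factorizing with the loss $\sum_{ij}w_{ij}(\int_0^{\Theta_{ij}}g_j-Z_{ij}\Theta_{ij})$. They may have several solutions, so we localize them. Let $\delta=K^{-c_1}$ for a large absolute constant $c_1$.

\begin{definition}
A \emph{center} is a real matrix $\Psi$ of rank $r$ with $\|\Psi\|_{\max}\le b+\delta$ and $\sigma_r(\Psi)\ge s/(2K)$. A \emph{root near $\Psi$} is a solution $\Theta$ of \eqref{eq:root} of rank $r$ such that
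\[
\|\Theta-\Psi\|_{\max}\le4\delta,\qquad\|\Theta-\Psi\|\le4\delta s,\qquad\|R(\Theta)\|\le4\delta s.
\]
\end{definition}

Fix a dense sequence of centers. The procedure has three steps.
\begin{enumerate}
\item Choose the first center $\Psi$ such that, given $Z$, a root near $\Psi$ exists with probability at least $1-\Nb^{-5}$ over the weights.
\item Draw $w$, and let $\hat\Phi$ be the root near $\Psi$.
\item Take any basis $\hat U$ of the column space of $\hat\Phi$ and return
\[
\hat\tau=\re\frac{T^\top(I-P_{\hat U})Y}{T^\top(I-P_{\hat U})T}.
\]
\end{enumerate}
If a step is undefined or the root is not unique, we return $\hat\tau=0$.

\section{Theoretical guarantee}

We first control every smooth functional of $\hat\Phi$. We then specialize to the ATE and give matching lower bounds. All proofs are in Appendix A. The exponents $c_2$ and $c_3$ below are absolute constants, with $c_2\ge2c_3$.

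\begin{theorem}\label{t:functional}
Suppose that Assumptions \ref{a:rank}--\ref{a:link} hold and that
\begin{equation}\label{eq:size}
n_\Omega\ge K^{c_2}\,r\Nb\log\Nb.
\end{equation}
Let $\mathcal M$ be the manifold of complex matrices $\Theta$ of rank $r$ with $\|\Theta-\Phi\|<4\delta s$. Let $f:\mathcal M\to\mathbb C$ be holomorphic and $\ell$-Lipschitz for the Frobenius norm. For every $t\ge1$, with probability at least $1-e^{-t^2}-\Nb^{-4}$, we have $\hat\Phi\in\mathcal M$ and
\[
|f(\hat\Phi)-f(\Phi)|\le K^{c_3}\,t\,\ell/\sqrt q.
\]
\end{theorem}

This is the order of error one expects for a linear functional. There is no additional term for the curvature of $f$. Our main result follows by taking $f$ to be the regression coefficient. Let $\hat\tau_{\rm or}$ be the oracle coefficient of $T$ in the least squares regression of $Y$ on $T$ and $U$.

\begin{theorem}\label{t:ate}
Suppose that Assumptions \ref{a:out}--\ref{a:link} and \eqref{eq:size} hold. For every $t\ge1$, with probability at least $1-e^{-t^2}-\Nb^{-4}$,
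\[
|\hat\tau-\hat\tau_{\rm or}|\le K^{c_3}\,t\,\frac{\|Y-\tau T\|}{\sqrt N}\sqrt{\frac r{n_\Omega}}.
\]
In particular, for fixed $K$ and uniformly over the model,
\[
|\hat\tau-\tau|=O_\prob\Big(\frac{\sigma}{\sqrt N}+\rho\sqrt{\frac r{n_\Omega}}\Big).
\]
\end{theorem}

\begin{corollary}\label{c:clt}
Suppose in addition that the $\epsilon_i$ have a fixed common law with variance $\sigma^2>0$, that $N\to\infty$ and $\rho^2\le N$, and that $K^{2c_3}(1+\rho^2)rN/n_\Omega\to0$. Put
\[
\hat d=\re\,T^\top(I-P_{\hat U})T,\qquad\hat\sigma^2=N^{-1}\re\,(Y-\hat\tau T)^\top(I-P_{\hat U})(Y-\hat\tau T).
\]
Then $\sqrt N(\hat\tau-\hat\tau_{\rm or})\to0$ in probability, and $\hat d^{1/2}(\hat\tau-\tau)/\hat\sigma$ converges in distribution to $\mathcal N(0,1)$.
\end{corollary}

For bounded $\rho$, the condition on $n_\Omega$ in the corollary follows from \eqref{eq:size}. Noise and missingness in the covariates then cost nothing to first order.

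For the lower bounds, let $\mathfrak P(\sigma,\rho)$ be the class of models satisfying Assumptions \ref{a:out}--\ref{a:link} with $\|U\alpha\|\le\rho\sqrt N$, binary covariates with the logistic link, $b=2$, and $K$ a sufficiently large absolute constant.

\begin{theorem}\label{t:lower}
Let $r\le p$ and $r=o(N)$. The following hold for large $N$, with infima over all estimators, including randomized ones.
\begin{enumerate}
\item[(a)] There is an absolute constant $c>0$ such that, if $n_\Omega\ge r$,
\[
\inf_{\tilde\tau}\sup_{\mathfrak P(\sigma,\rho)}\prob\Big(|\tilde\tau-\tau|\ge c\Big(\frac\sigma{\sqrt N}+\rho\sqrt{\frac r{n_\Omega}}\Big)\Big)\ge\frac14.
\]
\item[(b)] For every $\beta>0$ there is $c_\beta>0$ such that, if $n_\Omega\le c_\beta\,rN\log N$,
\[
\inf_{\tilde\tau}\sup_{\mathfrak P(1,1)}\prob\big(|\tilde\tau-\tau|\ge N^{-\beta}\big)\ge\frac14.
\]
\end{enumerate}
\end{theorem}

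Thus for $p\le N$, a constant factor in the number of observed entries separates an arbitrarily slow polynomial rate from oracle accuracy. Part (b) uses binary outcomes, whose error law depends on the confounders. We do not claim that the threshold is necessary for every noise family or when $p\gg N$.

The search in Step 1 can be avoided with a larger sample. For fixed $r$ the increase is a constant factor.

\begin{proposition}\label{p:compute}
If $n_\Omega\ge K^{c_2}r^4\Nb\log\Nb$, then a center can be computed from $O(\Nb)$ convex programs, and $\hat\Phi$ as the limit of an explicit, geometrically convergent iteration. Theorems \ref{t:functional} and \ref{t:ate} and Corollary \ref{c:clt} hold for this version of the estimator.
\end{proposition}

Finally, we comment on the dependence on $K$. Fixed $K$ is the usual regime of exponential family matrix completion. The proof in \cite{kmu} also works in this regime, since its Lemma 5 replaces the curvature factor of \cite{gunasekar} by a constant. The Gaussian design of \cite{kmu} has unbounded entries, and we cover it by letting $K$ grow. With a well-conditioned covariance, that design has $b=O(\sqrt{r\log\Nb})$ and $\sigma_r(\Phi)\gtrsim\sqrt{Np}$ with high probability.
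\begin{itemize}
\item For fixed $r$ and any sub-exponential family with $G''(u)\gtrsim e^{-\eta|u|}$, Proposition~\ref{p:family} gives $K=\exp(O(\sqrt{\log\Nb}))$. Oracle inference then needs $\Nb^{1+o(1)}$ entries.
\item For Gaussian noise and any $r$, we may divide $X$ by $\sqrt r$ and add independent noise to restore its variance. This gives $K=O(\sqrt{\log\Nb})$, so \eqref{eq:new} and the threshold hold up to logarithms.
\item If $r$ grows and $G''$ decays exponentially, $K$ can be as large as $\exp(O(\sqrt{r\log\Nb}))$ in that design, and our bounds weaken accordingly.
\end{itemize}

\section{Conclusion}

The sample size $r\Nb\log\Nb$ familiar from matrix completion is enough to estimate a treatment effect at the minimax rate. For $p\le N$, a sample of smaller order does not in general permit any polynomial rate. Two questions remain open: whether a polynomial-time method attains the threshold when the rank grows, and what the threshold is when the covariates far outnumber the subjects.

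\begin{thebibliography}{99}
\bibitem{kmu} N. Kallus, X. Mao and M. Udell. Causal inference with noisy and missing covariates via matrix factorization. arXiv:1806.00811, 2018.
\bibitem{baing} J. Bai and S. Ng. Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. \emph{Econometrica}, 74, 2006.
\bibitem{wang} F. Wang. Maximum likelihood estimation and inference for high dimensional generalized factor models with application to factor-augmented regressions. \emph{J. Econometrics}, 229, 2022.
\bibitem{as} A. Agarwal and R. Singh. Causal inference with corrupted data: measurement error, missing values, discretization, and differential privacy. arXiv:2107.02780.
\bibitem{feng} Y. Feng. Causal inference in possibly nonlinear factor models. arXiv:2008.13651.
\bibitem{bbw} X. Bing, F. Bunea and M. Wegkamp. Inference in latent factor regression with clusterable features. arXiv:1905.12696.
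\bibitem{miao} W. Miao, Z. Geng and E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105, 2018.
\bibitem{chenli} Y. Chen and X. Li. A generalized latent factor model approach to mixed-data matrix completion with entrywise consistency. arXiv:2211.09272.
\bibitem{huanggu} C. Huang and Y. Gu. From good starts to optimal inference: generalized latent factor models with missing data. arXiv:2609.11740.
\bibitem{bjw} S. Bonhomme, K. Jochmans and M. Weidner. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
\bibitem{aoi} J. Beyhum, G. Dhaene, C. Pakel and M. Weidner. Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
\bibitem{chang} W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
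\bibitem{stefanski} L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods}, 18, 1989.
\bibitem{simex} J. R. Cook and L. A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. \emph{J. Amer. Statist. Assoc.}, 89, 1994.
\bibitem{klt} V. Koltchinskii, K. Lounici and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.}, 39, 2011.
\bibitem{lafond} J. Lafond. Low rank matrix completion with exponential family noise. \emph{COLT}, 2015.
\bibitem{cailow} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39, 2011.
\bibitem{gunasekar} S. Gunasekar, P. Ravikumar and J. Ghosh. Exponential family matrix completion under structural constraints. \emph{ICML}, 2014.
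\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{ledoux} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem{vershynin} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
\bibitem{wedin} P.-\AA. Wedin. Perturbation theory for pseudo-inverses. \emph{BIT}, 13, 1973.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Measurement noise and bias}

\begin{proof}[Proof of Proposition \ref{p:family}]
The moment condition bounds $G''$ on $[-b,b]$, so $|G'(u)|=O(1+b)$ there. Let $\bar X$ be $X$ clipped at $\pm a$, where $a$ is a large multiple of $1+b+\log(1/\kappa)$, and put $g(u)=\expect_u\bar X$. The exponential tail gives
\[
g'(u)=\operatorname{Cov}_u(X,\bar X)\ge\kappa-\big(G''(u)\,\expect_u(X-\bar X)^2\big)^{1/2}\ge\kappa/2.
\]
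Moreover,
\[
g(u+z)=\frac{\expect_u[\bar Xe^{z(X-G'(u))}]}{\expect_u[e^{z(X-G'(u))}]}.
\]
For complex $z$ in a disc whose radius depends only on $\sigma'$, the denominator is within $1/2$ of one and the numerator has modulus at most $2a$. This gives the required holomorphic extension.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:weight}]
We have $\expect\zeta=2$, $\expect e^{\mathrm i\vartheta}=1/2$, and $\expect e^{\mathrm ik\vartheta}=0$ for $k\ge2$. Hence $\expect w=1$ and $\expect w^k=0$ for $k\ge2$. Expanding $z\mapsto\varphi(z,z\xi)$ in its Taylor series gives
\[
\expect[\varphi(w,w\xi)\mid\xi]=\varphi(0,0)+\partial_z\varphi(0,0)+\xi\,\partial_u\varphi(0,0).
\]
The last term has mean zero, and the first two sum to $\expect\varphi(w,0)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:functional}}

{\bf Conventions.}
Write $n=\Nb$, $m=N\wedge p$ and $\nu=\sqrt{r/(qm)}$. Condition \eqref{eq:size} says that $\nu\sqrt{\log n}\le K^{-c_2/2}$. Note that $\sqrt{n/q}=\nu s$ and $1/q\le\nu^2s$.

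The letter $C$ denotes a quantity bounded by a fixed power of $K$, with an exponent that does not depend on $c_1$ or $c_2$. We first choose $c_1$ so that each of the finitely many products $C\delta$ below is as small as needed. We then choose $c_2$ so that each $C\nu\sqrt{\log n}$ is below $\delta/100$. In particular, $n$ is large. By Cauchy's estimates, $|g_j'|,|g_j''|\le C$ within distance $1/(2K)$ of $[-b,b]$, so $g_j'\ge1/(2K)$ on $[-b-\delta,b+\delta]$. Lipschitz constants, nearest-point projections and norms of maps between matrix spaces refer to the Frobenius norm.

We use two standard inequalities, in which $c$ is an absolute constant.
\begin{itemize}
\item \emph{Bernstein} \cite{tropp}. Let $S_l$ be independent centered matrices with at most $n^2$ rows and columns. Suppose $\|S_l\|\le a$, and both $\|\sum\expect S_lS_l^*\|$ and $\|\sum\expect S_l^*S_l\|$ are at most $v$. Then $\|\sum S_l\|\le c(\sqrt{v\log n}+a\log n)$ with probability at least $1-n^{-40}$.
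\item \emph{Concentration on the cube} \cite{ledoux}. If $t$ is uniform on $[-4,4]^d$ and $F$ is real and $1$-Lipschitz, then $\prob(|F(t)-\expect F(t)|>cu)\le2e^{-u^2}$ for $u>0$.
\end{itemize}

{\bf Coordinates.}
Let $\Psi=A\Sigma B^\top$ be the thin singular value decomposition of a center, and put $H=g'(\Psi)$. Since $A=\Psi B\Sigma^{-1}$, the rows of $A$ have norm at most $C\sqrt{r/N}$. Likewise the rows of $B$ have norm at most $C\sqrt{r/p}$. For $x=(x_1,x_2)\in\mathbb C^{N\times r}\times\mathbb C^{p\times r}$ with $A^\top x_1=0$, define
\begin{gather*}
A_x=A+x_1\Sigma^{-1},\qquad B_x=B+x_2\Sigma^{-1},\qquad Jx=x_1B^\top+Ax_2^\top,\\
D(x)=A_x\Sigma B_x^\top-\Psi=Jx+x_1\Sigma^{-1}x_2^\top,\qquad L_xE=\big((I-AA^\top)EB_x,\ E^\top A_x\big).
\end{gather*}
The map $J$ is an isometry and $L_0=J^*$. On the convex set $\mathcal B=\{x:\|x_1\|,\|x_2\|\le2\delta s\}$, the map $D-J$ is $C\delta$-Lipschitz, and
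\begin{equation}\label{eq:L}
\|L_x-L_0\|\le C\delta,\qquad\|(L_x-L_{x'})E\|_F\le Cs^{-1}\|E\|\,\|x-x'\|_F.
\end{equation}

{\bf A truncated equation.}
An \emph{input} is a pair $(w,y)$ of complex $N\times p$ matrices. It is \emph{regular} if $\|w\|_{\max}<5$, $\|y\|<\delta s$, and the map $x\mapsto L_0((w-1)\circ H\circ Jx)$ has norm less than $\delta$. It is \emph{strongly regular} if the last two bounds hold with $\delta/2$.

Let $\pi$ project each entry of a matrix onto the disc of radius $\delta$. Let $\Pi$ project onto $\mathcal B$, and let $\Pi'$ project onto $\{E:\|E\|\le\delta s\}$. These maps are $1$-Lipschitz. Define
\begin{gather*}
\gamma(D)=H\circ(D-\pi D)+g(\Psi+\pi D)-g(\Psi),\qquad W(x)=w\circ\gamma(D(x)),\\
\mathcal Hx=L_0(w\circ H\circ Jx),\qquad\Gamma(x)=L_0W(x)-\mathcal Hx+(L_x-L_0)(\Pi'W(x)-y),\\
\mathcal E(x)=\mathcal Hx-L_0y+\Gamma(\Pi x).
\end{gather*}
If none of the three projections moves its argument, then
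\begin{equation}\label{eq:untrunc}
\mathcal E(x)=L_x\big(w\circ(g(\Psi+D(x))-g(\Psi))-y\big).
\end{equation}
For a regular input, $\mathcal E$ has a unique zero $x$ by Lemma~\ref{l:contract}. We call $O=(x,D(x),W(x))$ the \emph{output}. On the vector space of triples $(x,D,W)$ we use the norm
\[
\tn O=\max\Big\{\max_{S\subset[N]}\frac{\|(x_1)_S\|}{s\sqrt{(|S|+r)/N}},\ \max_{S\subset[p]}\frac{\|(x_2)_S\|}{s\sqrt{(|S|+r)/p}},\ \|D\|_{\max},\ \frac{\|W\|}s\Big\}.
\]
A regular input is \emph{good} if $\tn O<\delta$. For a good input, $\|x_1\|,\|x_2\|<\sqrt2\delta s$ and $\|D\|\le3\delta s$, and \eqref{eq:untrunc} holds near $x$. The rows of $A_x$ and $B_x$ then have norms at most $C\sqrt{r/N}$ and $C\sqrt{r/p}$.

Unless stated otherwise we take $\Psi=\Phi$. Put $\xi=Z-g(\Phi)$. Its entries are independent and centered, with $|\xi_e|\le2K/q$ and $\expect\xi_e^2\le K^2/q$. Number the cells $e=1,\dots,Np$. \emph{Hybrid $k$} is the random input $(w,y^k)$, where $y^k_e=w_e\xi_e$ for $e\le k$ and $y_e^k=0$ for $e>k$.

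\begin{proof}[Proof of Theorem \ref{t:functional}]
Let $\mathcal G$ be the event that $(w,w\circ\xi)$ is good. Lemma~\ref{l:exist} gives $\prob(\mathcal G^c)\le n^{-17}$. On $\mathcal G$, put $\Theta^\circ=A_x\Sigma B_x^\top$, which has rank $r$, and $R=W-y=R(\Theta^\circ)$. By \eqref{eq:untrunc}, $A_x^\top R=0$ and $RB_x=AF$ for some matrix $F$. Since $A_x^\top A=I$, we get $F=A_x^\top RB_x=0$. So $\Theta^\circ$ solves \eqref{eq:root}, and $\|R\|\le2\delta s$. It is therefore a root near $\Phi$, and near every center in a fixed neighborhood of $\Phi$.

By Markov's inequality, $\prob(\mathcal G\mid Z)\ge1-n^{-5}$ except with probability $n^{-12}$. In that case Step 1 selects a center $\Psi$, which depends only on $Z$. Apply Lemma~\ref{l:unique} to $\Phi$ and $\Psi$, conditionally on $Z$. We conclude that, with probability at least $1-4n^{-5}$, the event $\mathcal G$ holds, a root near $\Psi$ exists, and every such root equals $\Theta^\circ$. Then $\hat\Phi=\Theta^\circ$.

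It remains to bound $\phi=f(\Phi+D)-f(\Phi)$ on $\mathcal G$. This function is holomorphic on good inputs, vanishes when $y=0$, and is bounded by $\ell n$. Lemma~\ref{l:exist} gives $|\expect[\phi\mid\mathcal G]|\le2\ell n^{-14}$. Let primes denote an independent copy. Lemmas \ref{l:stable}(i) and \ref{l:conc}(i), applied to the real and imaginary parts, give
\begin{equation}\label{eq:pair}
\prob\big(\mathcal G\cap\mathcal G',\ |\phi-\phi'|>C\ell u/\sqrt q\big)\le8e^{-u^2}+n^{-30}.
\end{equation}
Integrating this tail up to the bound $2\ell n$ controls the conditional variance, so $\expect[|\phi|^2\mid\mathcal G]\le C\ell^2/q$. Hence $\prob(\mathcal G',\,|\phi'|\le C\ell/\sqrt q)\ge1/2$. Independence and \eqref{eq:pair} now give
\[
\prob\big(\mathcal G,\ |\phi|>C\ell(1+u)/\sqrt q\big)\le16e^{-u^2}+2n^{-30}.
\]
Taking $u=2t$ completes the proof.
\end{proof}

\begin{lemma}[Contraction]\label{l:contract}
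For any center and any regular input, the map $x\mapsto x-\mathcal H^{-1}\mathcal E(x)$ is $\frac12$-Lipschitz. Its unique fixed point $x^\circ$ satisfies $\|x-x^\circ\|_F\le8K\|\mathcal E(x)\|_F$ for every $x$. If $y=0$, the output is zero.
\end{lemma}

\begin{proof}
The map $x\mapsto L_0(H\circ Jx)$ is Hermitian with eigenvalues at least $1/(2K)$. Regularity therefore gives $\|\mathcal H^{-1}\|\le4K$. The map $D\mapsto\gamma(D)-H\circ D$ is a second-order Taylor remainder composed with $\pi$, so it is $C\delta$-Lipschitz. Thus on $\mathcal B$ the map $W$ is $C$-Lipschitz and $L_0W-\mathcal H$ is $C\delta$-Lipschitz. The remaining term of $\Gamma$ is $C\delta$-Lipschitz on $\mathcal B$ by \eqref{eq:L}, because $\|\Pi'W-y\|\le2\delta s$. Since $x-\mathcal H^{-1}\mathcal E(x)=\mathcal H^{-1}(L_0y-\Gamma(\Pi x))$, Banach's fixed point theorem applies. Finally, $\mathcal E(0)=0$ when $y=0$.
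\end{proof}

\begin{lemma}[Stability]\label{l:stable}
Let $(w,y)$ be good and $(w',y')$ regular, with outputs $O$ and $O'$. Put
\[
\Delta=\|w-w'\|_F+\|L_x(y-y')\|_F.
\]
\begin{enumerate}
\item[(i)] If $(w',y')$ is good or $\Delta\le\sqrt m$, then $x-x'$, $D-D'$ and $W-W'$ have Frobenius norm at most $C\Delta$, and $\tn{O-O'}\le C\sqrt{r/m}\,\Delta$.
\item[(ii)] The good inputs form an open set, on which the output is holomorphic.
\item[(iii)] Let $\mathbb D=\{(z,u):|z|\le4,\ |u|\le8K/q\}$. Suppose $(w,y)$ is strongly regular, $\tn O\le\delta/2$, and $(w_e,y_e)\in\mathbb D$. Then replacing $(w_e,y_e)$ by any point of $\mathbb D$ gives a good input.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\mathcal E'$ be the map of the second input, and put $\tilde W=w'\circ\gamma(D)$. Since $x\in\mathcal B$,
\[
\mathcal E'(x)=L_0\tilde W+(L_x-L_0)\Pi'\tilde W-L_xy'.
\]
Subtract $\mathcal E(x)=0$ and use $\|\gamma(D)\|_{\max}\le1$ to get $\|\mathcal E'(x)\|_F\le2\Delta$. Lemma~\ref{l:contract} then gives $\|x-x'\|_F\le C\Delta$.

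Under either hypothesis, $x'\in\mathcal B$ and the rows of $A_{x'}$ have norm at most $C\sqrt{r/N}$. In the second case this follows from $\Delta/s\le\sqrt{r/n}\le\nu$. The identity
\[
D-D'=(x_1-x_1')B_x^\top+A_{x'}(x_2-x_2')^\top
\]
gives $\|D-D'\|_F\le C\Delta$ and $\|D-D'\|_{\max}\le C\sqrt{r/m}\,\Delta$. The bound for $W$ follows from $W-W'=(w-w')\circ\gamma(D)+w'\circ(\gamma(D)-\gamma(D'))$. Every denominator in the definition of $\tn\cdot$ is at least $\sqrt m$, which gives the last claim.

(ii) Regular inputs form an open set, so openness and continuity follow from (i). Locally, $x$ is a zero of the holomorphic map \eqref{eq:untrunc}. Its derivative in $x$ is within $C\delta$ of $\mathcal H$ and hence invertible. The holomorphic implicit function theorem applies.

(iii) Let $\mathbf 1_e$ be the matrix unit of cell $e$. Both $L_0\mathbf 1_e$ and $L_x\mathbf 1_e$ have norm at most $C\sqrt{r/m}$. The replacement changes $\mathcal H$ by at most $Cr/m$ and $y$ by at most $C/q\le C\nu^2s$, so the new input is regular. Also $\Delta\le8+C\sqrt{r/m}/q\le C/\sqrt q\le\sqrt m$. By (i), the output moves by at most $C\nu<\delta/2$.
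\end{proof}

\begin{lemma}[Regularity]\label{l:regular}
Let $P$ project onto the column space of one fixed center, and let $Q$ project onto the row space of a second, possibly the same. Put $\mathcal PE=E-(I-P)E(I-Q)$. Let $H$ be a fixed real matrix with $\|H\|_{\max}\le2K^2$. With probability at least $1-n^{-40}$, the map $E\mapsto\mathcal P((w-1)\circ H\circ\mathcal PE)$ has norm less than $\delta/2$. Each hybrid is strongly regular with probability at least $1-2n^{-40}$.
\end{lemma}

\begin{proof}
View $a_e=\mathcal P\mathbf 1_e$ as a real vector. Then $\|a_e\|^2\le Cr/m$ and $\sum_ea_ea_e^\top=\mathcal P$, which is an orthogonal projection. The map in question is $\sum_e(w_e-1)H_ea_ea_e^\top$. Bernstein's inequality bounds its norm by $C\sqrt{r\log n/m}$. When both centers equal $\Phi$ we have $\mathcal P=JJ^*$, which gives the operator bound required for strong regularity. A second application of Bernstein's inequality gives
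\[
\|y^k\|\le C\big(\sqrt{n\log n/q}+q^{-1}\log n\big)\le Cs\nu\sqrt{\log n}.\qedhere
\]
\end{proof}

The noise may be discrete, so Lipschitz concentration does not apply to it directly. However, a cell with weight zero carries no trace of its noise. We use this to join two independent noise values by a continuous path.

\begin{lemma}[Concentration]\label{l:conc}
Take two independent copies of hybrid $k$. Let $\mathcal G,\mathcal G'$ be the events that they are good, and let $O,O'$ be their outputs. On a suitable probability space there is an event $\mathcal A$, with $\prob(\mathcal A^c)\le n^{-30}$, such that the following hold.
\begin{enumerate}
\item[(i)] Let $\phi$ be a real function whose values at any two good inputs differ by at most $\ell\Delta$. Then for $u>0$,
\[
\prob\big(\mathcal A\cap\mathcal G\cap\mathcal G',\ |\phi-\phi'|>C\ell u/\sqrt q\big)\le4e^{-u^2}.
\]
\item[(ii)] $\prob(\mathcal G\cap\mathcal G',\ \tn{O-O'}>\delta/8)\le n^{-20}$.
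\end{enumerate}
\end{lemma}

\begin{proof}
Draw two independent copies $(\vartheta^\pm,\xi^\pm,\Omega^\pm)$ of the phases, the noise and the observed set. Call these the marks. For $t\in[-4,4]^{N\times p}$ define an input by
\[
w_e(t)=|t_e|\exp(\mathrm i\vartheta_e^\pm),\qquad y_e(t)=w_e(t)\,\xi_e^\pm\,1\{e\le k\},
\]
where the superscript is the sign of $t_e$. Both functions are piecewise linear in $t_e$ and vanish at zero. So $w_e$ is $1$-Lipschitz. The function $y_e$ is $(2K/q)$-Lipschitz for $e\in\bar\Omega=\Omega^+\cup\Omega^-$, and $K$-Lipschitz otherwise.

Let $\mathcal A$ be the following event. For every row, its set $S$ of cells in $\bar\Omega$ satisfies $|S|\le4qp$ and $\|B_S\|^2\le4q$. For every column, the corresponding set satisfies $|S|\le4qN$ and $\|A_S\|^2\le4q$. The matrix $B_S^\top B_S$ has mean at most $2qI$ and is a sum of independent positive semidefinite terms of norm at most $Cr/p$. Bernstein's inequality, applied to it and to the other three quantities, gives $\prob(\mathcal A^c)\le n^{-30}$.

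Fix marks in $\mathcal A$. At a good input, the definition of $\tn\cdot$ and the inequality $r\le qm$ give $\|(B_x)_S\|\le C\sqrt q$ for each row set $S$, and $\|(A_x)_S\|\le C\sqrt q$ for each column set. Summing over rows and columns shows that $\|L_xE\|_F\le C\sqrt q\,\|E\|_F$ for every $E$ supported on $\bar\Omega$. Splitting $y(t)-y(\tilde t)$ into its parts on and off $\bar\Omega$, we obtain
\[
\Delta\le C\|t-\tilde t\|_F/\sqrt q
\]
whenever $t$ and $\tilde t$ give good inputs. Thus $\phi$ is $(C\ell/\sqrt q)$-Lipschitz on the set of such $t$. Extend it to the whole cube with the same Lipschitz constant.

Now take $t=\varsigma\circ\zeta$ and $t'=-\varsigma\circ\zeta'$, where $\varsigma$ consists of independent random signs and $\zeta,\zeta'$ are independent and uniform on $[0,4]^{N\times p}$. The two inputs use opposite marks in every cell, so they are independent copies of hybrid $k$. Given the marks, each of $t,t'$ is uniform on the cube. The two values of the extension therefore concentrate around the same conditional mean. This proves (i).

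For (ii), apply (i) to the following functions, with the constants $\ell$ supplied by Lemma~\ref{l:stable}(i). The vectors $a,a'$ range over $\frac14$-nets of complex unit spheres, which have at most $9^{2d}$ points in dimension $d$.
\begin{itemize}
\item $\re\,a^*(x_1)_Sa'$ and $\re\,a^*(x_2)_Sa'$ for all $S$, with $\ell=C$ and $u^2=c(|S|+r)\log n$.
\item The real and imaginary parts of each $D_e$, with $\ell=C\sqrt{r/m}$ and $u^2=c\log n$.
\item $\re\,a^*Wa'$, with $\ell=C$ and $u^2=cn$.
\end{itemize}
There are at most $n^j$ sets $S$ of size $j$. For a large absolute constant $c$, the failure probabilities and $\prob(\mathcal A^c)$ sum to at most $n^{-20}$. Outside these failures, $\tn{O-O'}\le C\nu\sqrt{\log n}\le\delta/8$ on $\mathcal G\cap\mathcal G'$.
\end{proof}

\begin{lemma}[Existence and Bias]\label{l:exist}
The event $\mathcal G$ that $(w,w\circ\xi)$ is good has probability at least $1-n^{-17}$. Let $\phi$ be a holomorphic map from the good inputs to a finite-dimensional normed space. If $\|\phi\|\le M$ and $\phi$ vanishes when $y=0$, then $\|\expect[\phi(w,w\circ\xi)1_{\mathcal G}]\|\le Mn^{-15}$.
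\end{lemma}

\begin{proof}
Let $\mathcal G_k$ be the event that hybrid $k$ is good. Write $O_k$ for its output and $\phi_k$ for the value of $\phi$. Let $\mathcal S_k$ be the event that, for every $l\le k$, hybrid $l$ is strongly regular and $\tn{O_l}\le\delta/2$. We prove by induction that
\begin{equation}\label{eq:induct}
\prob(\mathcal S_k^c)\le17(k+1)n^{-20}.
\end{equation}
The case $k=0$ follows from Lemmas \ref{l:contract} and \ref{l:regular}. Assume \eqref{eq:induct} for all indices below $k$.

\emph{The mean.} For $1\le l\le k$, let $\mathcal F_l$ be the event that hybrid $l$ is good whichever point of $\mathbb D$ is placed in cell $l$. This event depends only on the other cells. Lemma~\ref{l:stable}(iii) gives
\[
\mathcal S_{l-1}\subset\mathcal F_l\subset\mathcal G_{l-1}\cap\mathcal G_l.
\]
Condition on the other cells. On $\mathcal F_l$, the map $\phi$ is holomorphic near $\mathbb D$ as a function of cell $l$. Proposition~\ref{p:weight} therefore gives $\expect[\phi_l1_{\mathcal F_l}]=\expect[\phi_{l-1}1_{\mathcal F_l}]$. Since $\phi_0=0$ on $\mathcal G_0$, telescoping yields
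\begin{equation}\label{eq:bias}
\|\expect[\phi_k1_{\mathcal G_k}]\|\le2M\sum_{l=1}^k\prob(\mathcal S_{l-1}^c)\le34Mk^2n^{-20}\le Mn^{-15}.
\end{equation}

\emph{The induction step.} We have $\prob(\mathcal G_k)\ge\prob(\mathcal S_{k-1})\ge1/2$. Apply \eqref{eq:bias} to the output itself, with $M=\delta$. This gives $\tn{\expect[O_k\mid\mathcal G_k]}\le\delta/8$. Let $o$ be any point with $\delta/2<\tn o<\delta$. Given $\mathcal G_k$, the variable $\tn{o-O_k}$ is at most $2\delta$ and, by Jensen's inequality, has mean at least $3\delta/8$. It therefore exceeds $\delta/8$ with conditional probability at least $1/8$. Let $o$ be the output of an independent copy. Lemma~\ref{l:conc}(ii) then gives
\[
\prob(\mathcal G_k,\ \tn{O_k}>\delta/2)\le16n^{-20}.
\]
Since $\mathcal S_{k-1}\subset\mathcal G_k$, this bound and Lemma~\ref{l:regular} show that $\prob(\mathcal S_{k-1}\setminus\mathcal S_k)\le17n^{-20}$. This proves \eqref{eq:induct}. Both claims follow on taking $k=Np\le n^2$.
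\end{proof}

\begin{lemma}[Uniqueness]\label{l:unique}
Fix $Z$ and two centers $\Psi_1,\Psi_2$. With probability at least $1-n^{-40}$ over $w$, every root near $\Psi_1$ equals every root near $\Psi_2$.
\end{lemma}

\begin{proof}
Let $P$ project onto the column space of $\Psi_1$ and $Q$ onto the row space of $\Psi_2$. Put $H=\int_0^1g'(\Psi_1+t(\Psi_2-\Psi_1))\,dt$, whose entries lie in $[1/(2K),2K^2]$. On the event of Lemma~\ref{l:regular}, every complex matrix $D$ satisfies
\begin{equation}\label{eq:coercive}
\|\mathcal P(w\circ H\circ\mathcal PD)\|_F\ge\|\mathcal PD\|_F/(4K).
\end{equation}
Let $\Theta_1,\Theta_2$ be roots near the two centers, with residuals $R_1,R_2$. Put $D=\Theta_2-\Theta_1$ and $E=R_2-R_1$. Integrating $g'$ along segments gives $E=w\circ\tilde H\circ D$ with $\|\tilde H-H\|_{\max}\le C\delta$.

Let $\tilde P,\tilde Q$ be the Hermitian projections of rank $r$ with $\tilde P\Theta_1=\Theta_1$ and $\Theta_2\tilde Q=\Theta_2$. Since the ranks agree,
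\[
\|\tilde P-P\|=\|(I-\tilde P)P\|\le\|\Psi_1-\Theta_1\|/\sigma_r(\Psi_1)\le8K\delta,
\]
and the same bound holds for $\tilde Q-Q$. As $(I-\tilde P)D(I-\tilde Q)=0$, we get $\|D-\mathcal PD\|_F\le C\delta\|D\|_F$.

Next, \eqref{eq:root} gives $\Theta_1^\top E=-D^\top R_2$ and $E\Theta_2^\top=-R_1D^\top$. Hence $\Psi_1^\top E$ and $E\Psi_2^\top$ have Frobenius norm at most $4\delta s(\|D\|_F+\|E\|_F)$. Dividing by the $r$th singular values of the centers gives $\|\mathcal PE\|_F\le\|PE\|_F+\|EQ\|_F\le C\delta\|D\|_F$.

So the left side of \eqref{eq:coercive} is at most $C\delta\|D\|_F$, while the right side is at least $\|D\|_F/(8K)$. This forces $D=0$.
\end{proof}

\subsection{Proof of Theorem \ref{t:ate}}

\begin{proof}[Proof of Theorem \ref{t:ate}]
Write $\Phi=A\Sigma B^\top$, so that $P_A=P_U$. For $\Theta\in\mathcal M$, the matrix $\Theta B\Sigma^{-1}$ is within $4K\delta$ of $A$ in spectral norm. It is therefore a basis of the column space of $\Theta$. Let $P(\Theta)=P_{\Theta B\Sigma^{-1}}$; any other basis gives the same matrix. This function is holomorphic, and
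\[
\|P(\Theta)-P_U\|\le C\delta,\qquad\|P(\Theta)-P(\Theta')\|\le C\|\Theta-\Theta'\|_F/s.
\]
In particular, $|T^\top(I-P(\Theta))T|\ge N/(2K)$. Condition on $v=Y-\tau T$, which is independent of $(Z,w)$. The function
\[
f(\Theta)=\frac{T^\top(I-P(\Theta))v}{T^\top(I-P(\Theta))T}
\]
is holomorphic on $\mathcal M$ with Lipschitz constant $C\|v\|/(s\sqrt N)$. We have $\re f(\hat\Phi)=\hat\tau-\tau$ and $f(\Phi)=\hat\tau_{\rm or}-\tau$. Since $qs^2=n_\Omega/r$, Theorem~\ref{t:functional} gives the first claim, after enlarging $c_3$.

The oracle estimator is unbiased with variance at most $K\sigma^2/N$. Also $\expect\|v\|^2\le N(\rho^2+\sigma^2)$ and $r/n_\Omega\le1/N$. The second claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:clt}]
Theorem~\ref{t:ate} gives $\sqrt N(\hat\tau-\hat\tau_{\rm or})\to0$ in probability. Put $\tilde T=(I-P_U)T$ and $d=\|\tilde T\|^2\le N$. Then $\sqrt d(\hat\tau_{\rm or}-\tau)=\tilde T^\top\epsilon/\sqrt d$. The row bound for $A$ gives $\max_i\tilde T_i^2/d\le Cr/N\le1/\log n\to0$. By the Lindeberg central limit theorem, $\sqrt d(\hat\tau-\tau)/\sigma$ is asymptotically standard normal.

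For $a,a'\in\{T,v\}$, Theorem~\ref{t:functional} gives
\[
a^\top(P_{\hat U}-P_U)a'=O_\prob\big(C\|a\|\|a'\|\sqrt{r/n_\Omega}\big).
\]
For $a=a'=T$ this is $o_\prob(N/K)$, so $\hat d/d\to1$. In every case it is $o_\prob(N)$, because $(1+\rho)^2\sqrt{r/n_\Omega}\le2(1+\rho)\sqrt{rN/n_\Omega}$. Hence
\[
\hat\sigma^2=N^{-1}\|(I-P_U)(\epsilon-(\hat\tau-\tau)T)\|^2+o_\prob(1).
\]
This converges to $\sigma^2$ in probability, since $\hat\tau$ is consistent and $r/N\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}

\begin{proof}
Split the columns into $r$ blocks with sizes between $p/(2r)$ and $2p/r$. Let $V_j$ be the $l$th coordinate vector when column $j$ lies in block $l$. Then $\sigma_r(V)^2\ge p/(2r)$. The low rank and overlap conditions hold with an absolute constant $K$ whenever
\begin{equation}\label{eq:design}
\|U\|_{\max}\le2\qquad\text{and}\qquad\sigma_{r+1}([U,T])\ge c_0\sqrt N
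\end{equation}
for an absolute constant $c_0>0$.

\emph{Part (b).} Fix an integer $k\ge1$. Put $h=1/(2k+1)$, and let $\mu$ be uniform on $\{0,h,\dots,1\}$. For $0\le l\le k$, define
\[
\pi_l(u)=e^{lu}(1+e^u)^{-k},\qquad m_l=\int\pi_l\,d\mu\le1,\qquad z_l=e^{hl}\in[1,2].
\]
Let $\Lambda_l$ be the Lagrange basis polynomials for the nodes $z_0,\dots,z_k$, and put
\[
F(z)=\sum_{l=0}^k\frac{m_l}{hz_l}(z-z_l)\Lambda_l(z)^2=\sum_{j=0}^{2k+1}a_jz^j.
\]
Then $F(z_l)=0$ and $hz_lF'(z_l)=m_l$. The signed measure $\lambda$ with mass $a_j$ at $jh$ therefore satisfies
\begin{equation}\label{eq:moments}
\int e^{lu}\,d\lambda=0,\qquad\int ue^{lu}\,d\lambda=m_l\qquad(0\le l\le k).
\end{equation}
Since $|z_l-z_{l'}|\ge h|l-l'|$, the absolute values of the coefficients of $\Lambda_l$ sum to at most $3^k/(h^kl!(k-l)!)\le(18e)^k$. So $\sum_j|a_j|\le C_0^k$ for an absolute constant $C_0$.

Let $\tau_0=C_1^{-k}$ for a large absolute constant $C_1$, and define
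\[
d\mu'=d\mu+2\tau_0(1+e^u)^k\,d\lambda.
\]
This measure is positive by the choice of $C_1$. It has total mass one by \eqref{eq:moments}, which also gives
\begin{equation}\label{eq:match}
\int\pi_l\,d\mu'=\int\pi_l\,d\mu,\qquad\int\frac u2\,\pi_l\,d\mu'=\int\Big(\frac u2+\tau_0\Big)\pi_l\,d\mu.
\end{equation}

Consider two experiments with independent subjects. In both, $T_i$ is a fair coin and $U_{i2},\dots,U_{ir}$ are random signs, independent of each other and of $(T_i,U_{i1})$. The potential outcomes $Y_i(t)\in\{-1,1\}$ have conditional means $U_{i1}/2+\tau t$ and are independent of $(T_i,X_i)$ given $U_i$.
\begin{itemize}
\item In the first experiment, $\tau=\tau_0$ and $U_{i1}\sim\mu$ in both arms.
\item In the second, $\tau=0$, with $U_{i1}\sim\mu$ for controls and $U_{i1}\sim\mu'$ for treated subjects.
\end{itemize}
Given $U_{i1}=u$, a pattern of $k$ covariates from block 1 that contains $l$ ones has probability $\pi_l(u)$. By \eqref{eq:match}, the data have the same conditional law given $\Omega$ in both experiments, unless some subject has more than $k$ observed covariates in block 1. The total variation distance is thus at most $N(2eqp/(rk))^k$.

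Take $k=\lfloor\beta\log N/(2\log C_1)\rfloor$, so that $\tau_0\ge N^{-\beta/2}>2N^{-\beta}$. Since $qp/r\le c_\beta\log N$, the distance tends to zero if $c_\beta$ is small enough. Every estimator then errs by at least $N^{-\beta}$ with probability at least $1/2-o(1)$ in one of the experiments.

It remains to check \eqref{eq:design}. The rows of $[U,T]$ are independent and identically distributed with bounded sub-Gaussian norm. Their second moment matrix has eigenvalues between two positive absolute constants. By \cite[Theorem 5.39]{vershynin}, an $N\times d$ matrix with independent isotropic sub-Gaussian rows has smallest singular value at least $\sqrt N-c'\sqrt d-t$ with probability at least $1-2e^{-ct^2}$, where $c,c'$ depend only on the sub-Gaussian norm. So \eqref{eq:design} holds with probability tending to one in both experiments. Conditioning on $(U,T)$ produces a member of $\mathfrak P(1,1)$ with the required error probability.

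\emph{Part (a).} The preceding paragraph provides a pair $(U,T)$ that satisfies \eqref{eq:design} with $\|U\|_{\max}\le1$. Fix it, and let the errors be $\mathcal N(0,\sigma^2)$. Changing $\tau$ by $c\sigma/\sqrt N$ gives a Kullback--Leibler divergence of at most $c^2/2$.

For the second term, let $\alpha=(\rho/2,0,\dots,0)^\top$ and $h=c\sqrt{r/n_\Omega}$. Add $hT$ to the first column of $U$ and subtract $h\rho/2$ from $\tau$. For small $c$, condition \eqref{eq:design} still holds with $c_0/2$, and $\|U\alpha\|\le\rho\sqrt N$. The law of $Y$ does not change. The logistic family has $G''\le1/4$, so the divergence between the two laws of the observed covariates is at most $Nq(2p/r)h^2/8=c^2/4$.

For small $c$, both pairs are within total variation distance $1/2$ by Pinsker's inequality. The two-point testing bound, applied to the pair with the larger separation, proves (a).
\end{proof}

\subsection{Proof of Proposition \ref{p:compute}}

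\begin{proof}
Put $\theta=\nu\sqrt{\log n}$, so that $r^{3/2}\theta\le K^{-c_2/2}$. The applications of Bernstein's inequality below fail with total probability at most $n^{-30}$.

\emph{A convex estimate.} Continue each $g_j$ outside $[-b,b]$ linearly with slope $1/K$, for use in the loss
\[
\mathcal L(\Theta)=\sum_{ij}\Big(\int_0^{\Theta_{ij}}g_j-Z_{ij}\Theta_{ij}\Big).
\]
Bernstein's inequality gives $\|\xi\|+K\sqrt n\le\lambda$ for a deterministic $\lambda=C\theta s$. Let $\tilde\Phi$ minimize $\mathcal L(\Theta)+\lambda\|\Theta\|_\star$ over $\|\Theta\|_{\max}\le b$, and put $E=\tilde\Phi-\Phi$. Strong convexity gives the first inequality in
\[
\frac{\|E\|_F^2}{2K}\le\lambda\big(\|E\|_\star+\|\Phi\|_\star-\|\tilde\Phi\|_\star\big)\le2\lambda\sqrt{2r}\,\|E\|_F.
\]
For the second, put $E_\perp=(I-AA^\top)E(I-BB^\top)$. Then $\|\Phi+E_\perp\|_\star=\|\Phi\|_\star+\|E_\perp\|_\star$, and $E-E_\perp$ has rank at most $2r$. Hence $\|\tilde\Phi-\Phi\|_F\le C\theta\sqrt{Np}$. The same bound holds for the estimate $\tilde\Phi^{(i)}$ computed after setting row $i$ of $Z$ to zero, because the modified noise matrix still has norm at most $\lambda$.

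\emph{Refitting.} Write $\Phi_i$ and $\xi_i$ for the $i$th rows, viewed as column vectors. Let $\hat\phi_i$ minimize the part of $\mathcal L$ from row $i$ over the convex set
\[
\{(\tilde\Phi^{(i)})^\top a:\|a\|\le K^2\sqrt{r/N}\}.
\]
Taking $a$ to be the $i$th column of $AA^\top$ gives a feasible point within $C\theta\sqrt{rp}$ of $\Phi_i$. Since $\tilde\Phi^{(i)}$ is independent of $\xi_i$, Bernstein's inequality gives $\|\tilde\Phi^{(i)}\xi_i\|\le C\sqrt{Np\log n/q}$. Comparing the loss at $\hat\phi_i$ with the loss at the feasible point yields
\[
\|\hat\phi_i-\Phi_i\|^2\le Cr\theta^2p+C\sqrt{r/N}\,\|\tilde\Phi^{(i)}\xi_i\|\le C\theta p.
\]
Stack these rows into a matrix $\Phi_{\rm row}=\Phi+E_1$. Refitting the columns in the same way gives $\Phi_{\rm col}=\Phi+E_2$, where the columns of $E_2$ have squared norm at most $C\theta N$.

\emph{The center.} Let $\tilde\Phi_r$ be the best rank-$r$ approximation of $\tilde\Phi$, and set $\Psi=\Phi_{\rm row}\tilde\Phi_r^+\Phi_{\rm col}$. Matrices of equal rank satisfy $\|M_1^+-M_2^+\|\le2\|M_1^+\|\|M_2^+\|\|M_1-M_2\|$ \cite{wedin}. So $\|\tilde\Phi_r^+-\Phi^+\|\le C\theta\sqrt r/s$. Now
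\[
\Psi-\Phi=\Phi_{\rm row}(\tilde\Phi_r^+-\Phi^+)\Phi_{\rm col}+E_1\Phi^+E_2+E_1BB^\top+AA^\top E_2.
\]
The first two terms have entries at most $Cr\theta$. The last two have entries at most $C\sqrt{r\theta}$ and Frobenius norm at most $Cs\sqrt{r\theta}$. For large $c_2$, therefore,
\[
\|\Psi-\Phi\|_{\max}+\|\Psi-\Phi\|_F/s\le C\big(r^{3/2}\theta+\sqrt{r\theta}\big)\le\delta^2.
\]
Thus $\Psi$ is a center, and it is independent of $w$.

\emph{The iteration.} Use the coordinates of this center, now writing $\Psi=A\Sigma B^\top$, and replace $\delta$ by $4\delta$ in the truncations and in the definition of regularity. Take the input $(w,y)$ with $y=w\circ(Z-g(\Psi))$. On the event $\mathcal G$ from the proof of Theorem~\ref{t:functional}, $\|y\|\le\delta s+C\delta^2s<2\delta s$. By Lemma~\ref{l:regular}, the input is then regular except with probability $n^{-40}$. Lemma~\ref{l:contract} shows that the iteration $x\leftarrow x-\mathcal H^{-1}\mathcal E(x)$ halves its distance to the unique zero of $\mathcal E$ at each step. The projections only clip entries or singular values.

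It remains to identify this zero. Put $E=\Theta^\circ-\Psi$, so that $\|E\|\le4\delta s$ and $\|E\|_{\max}\le2\delta$. Since $\Theta^\circ$ has rank $r$, it equals $\Theta^\circ B(A^\top\Theta^\circ B)^{-1}A^\top\Theta^\circ$. Hence $E=D(x)$ for
\[
x_1=(I-AA^\top)EB(I+\Sigma^{-1}A^\top EB)^{-1},\qquad x_2=E^\top A.
\]
Both matrices have spectral norm at most $5\delta s$, and $\|W(x)\|=\|R(\Theta^\circ)+y\|\le4\delta s$. No projection moves its argument, so $\mathcal E(x)=L_xR(\Theta^\circ)=0$. The iteration therefore computes $\Theta^\circ$, which is the matrix analyzed in the proof of Theorem~\ref{t:functional}.
\end{proof}

\end{document}
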